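# Forward–backward line search without uniform continuity: exact conditions and an impossibility theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_f(Jx_n-\nabla g(x_n))$, with $\alpha_n$ chosen by Armijo backtracking, for minimizing $f+g$ in a uniformly convex and uniformly smooth Banach space. Here $f$ is proper, convex and lower semicontinuous, and $g$ is continuous, convex and Gâteaux differentiable. For a given $f$, all bounded runs are minimizing for every $g$ if and only if the sublevel sets of $f$ are boundedly compact. For a given $g$, all bounded runs are minimizing for every $f$ if and only if $g$ is Fréchet differentiable. We also prove an obstruction valid for all first-order methods. On every infinite-dimensional reflexive space and for every such method, there is a 1-Lipschitz, convex, Gâteaux differentiable function with a minimizer whose gradient has norm at least $1/3$ at every point the method ever queries.

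**MSC:** 47J20; 46B20; 49J40; 65K15; 90C25

**Keywords:** Banach space; proximity operator; variational inequality; line search; Gâteaux differentiability

## 1 Introduction

Let $X$ be a uniformly convex and uniformly smooth Banach space with duality mapping $J$, and let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The generalized proximity operator of $f$ is $\pi_f=(J+\partial f)^{-1}$. Given $A:X\to X^*$, the fixed points of $\pi_f\circ(J-A)$ are the solutions of the variational inequality

$$\langle A\bar x,y-\bar x\rangle+f(y)-f(\bar x)\ge0,\quad\forall y\in\operatorname{dom}f.\tag{1.1}$$

When $A=\nabla g$ for a convex function $g$, this is the problem

$$\min_{x\in X}F(x),\qquad F=f+g.\tag{P}$$

Alber [1] introduced $\pi_f$ for indicator functions. Li [2] and Wu and Huang [3] used operators of this kind to approximate solutions of variational inequalities on compact sets. In 2013, Guan [4] proposed the iteration

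$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_f(Jx_n-Ax_n).\tag{1.2}$$

The only continuity he requires of $A$ is norm-to-weak continuity, which in (P) amounts to Gâteaux differentiability of $g$. He obtains a subsequence converging to a solution when $\operatorname{dom}f$ is boundedly compact, $f\ge f(0)=0$ and $\|Jx-Ax\|\le\|x\|$ on $\operatorname{dom}f$. The last two assumptions already make $0$ a solution.

For problem (P), such assumptions can be avoided by a line search. In Hilbert spaces, Bello Cruz and Nghia [5] and Salzo [6] proved convergence of forward–backward methods with line search without Lipschitz continuity. They assume that $\nabla g$ is uniformly continuous on bounded, respectively weakly compact, subsets of $\operatorname{dom}f$. In the other direction, line searches can stall on nondifferentiable convex functions, as shown by Wolfe [7] and by Asl and Overton [8]. This leaves open which compactness and continuity assumptions are really needed when $g$ is differentiable.

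We answer this question for (1.2) with Armijo backtracking. Bounded runs are minimizing if $g$ is Fréchet differentiable or if $f$ has boundedly compact sublevel sets. Conversely, every $g$ that violates the first condition admits an $f$ for which the method fails, and every $f$ that violates the second admits such a $g$ (Theorem 3.4). The sufficiency proof is a short summability argument of a familiar kind. The main work lies in the two converses.

We then show that, on an infinite-dimensional reflexive space, no first-order method can find even one point with small gradient for all Gâteaux differentiable convex functions (Theorem 3.5). As a result, for (1.1) on the unit ball of an infinite-dimensional $X$, no method can guarantee that the residual $\|x_n-\pi_f(Jx_n-Ax_n)\|$ tends to zero along a subsequence. This residual estimate is the central step in [4].

In the usual complexity bounds [9–11], the hard function is chosen after the number of queries is fixed. Here one everywhere Gâteaux differentiable function defeats the method for all time. To our knowledge, this theorem and the two converses are new.

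Our constructions borrow several ideas. Borwein and Fabian [12] used weak\* null sequences to separate Gâteaux from Fréchet differentiability. Chains of affine functions and randomly hidden directions come from complexity theory [9, 11]. Smoothing a maximum by a convex penalty is standard [13].

## 2 Preliminaries

All spaces are real. Unless stated otherwise, $X$ is uniformly convex and uniformly smooth. We write $\rightharpoonup$ for weak convergence and $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$. We write $\mathcal G(X)$ for the continuous, convex, Gâteaux differentiable functions $X\to\mathbb R$. A set is boundedly compact if its intersection with every closed ball is compact.

We use the following known facts [1, 4, 14].

1. $J$ is the derivative of $\frac12\|\cdot\|^2$ and is uniformly continuous on bounded sets.
2. $\langle Jx-Jy,x-y\rangle\ge(\|x\|-\|y\|)^2$. For bounded sequences, $\langle Jx_n-Jy_n,x_n-y_n\rangle\to0$ implies $\|x_n-y_n\|\to0$.
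3. For $g\in\mathcal G(X)$, the gradient is locally bounded and norm-to-weak continuous. It is norm-to-norm continuous at each point of Fréchet differentiability.
4. For $f\in\Gamma_0(X)$, the point $\pi_f(\xi)$ is the unique minimizer of $f+\frac12\|\cdot\|^2-\xi$. The operator $\pi_f$ is bounded on bounded sets, and
$$y=\pi_f(\xi)\iff\xi-Jy\in\partial f(y).\tag{2.1}$$

For $y=\pi_f(\xi)$ and $y'=\pi_f(\xi')$, monotonicity of $\partial f$ gives

$$\langle Jy-Jy',y-y'\rangle\le\langle\xi-\xi',y-y'\rangle.\tag{2.2}$$

Hence $\pi_f$ is uniformly continuous on bounded sets.

For $f\in\Gamma_0(X)$ and $g\in\mathcal G(X)$, put

$$Tx=\pi_f(Jx-\nabla g(x)),\qquad\Delta(x)=f(x)-f(Tx)+\langle\nabla g(x),x-Tx\rangle.$$

By (2.1), $x$ solves (P) if and only if $Tx=x$.

Fix $c,\theta\in(0,1)$ and let $\Theta=\{1,\theta,\theta^2,\dots\}$. A *run* is a sequence generated by (1.2) with $A=\nabla g$ and $x_0\in\operatorname{dom}f$, where $\alpha_n$ is the largest $\alpha\in\Theta$ that passes the test

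$$F\big(x_n+\alpha(Tx_n-x_n)\big)\le F(x_n)-c\alpha\Delta(x_n).\tag{2.3}$$

This is the usual Armijo rule for composite problems; see [6, 15]. A run is *minimizing* if $F(x_n)\to\inf F$.

**Lemma 2.1** *Let $x\in\operatorname{dom}f$, $y=Tx$ and $d=y-x$. Then:*

(i) *$F(x)-F(z)\le\Delta(x)+\langle Jy-Jx,z-y\rangle$ for all $z\in\operatorname{dom}f$;*

(ii) *$\Delta(x)\ge\langle Jy-Jx,d\rangle\ge(\|y\|-\|x\|)^2$;*

(iii) *a step $\alpha\in(0,1]$ passes the test at $x$ whenever $\langle\nabla g(x+\alpha d)-\nabla g(x),d\rangle\le(1-c)\Delta(x)$.*

*Proof* By (2.1), $f(z)\ge f(y)+\langle Jx-Jy-\nabla g(x),z-y\rangle$. Adding $g(z)\ge g(x)+\langle\nabla g(x),z-x\rangle$ gives (i), and the choice $z=x$ gives (ii). For (iii), add the convexity inequalities

$$f(x+\alpha d)\le f(x)+\alpha(f(y)-f(x)),\qquad g(x+\alpha d)\le g(x)+\alpha\langle\nabla g(x+\alpha d),d\rangle.\qquad\square$$

If $\Delta(x)=0$, then $d=0$ and $\alpha=1$ passes. Otherwise all small $\alpha$ pass by (iii). Thus runs are well defined. They are bounded, for example, when $\{F\le F(x_0)\}$ is bounded.

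**Lemma 2.2** *Let $X$ be reflexive and let $S$ be a nonempty compact convex subset of a Hausdorff locally convex space. Let $E:S\to X^*$ be affine and continuous into the weak topology, and let $R:S\to\mathbb R$ be strictly convex and lower semicontinuous. Then*

$$h(x)=\max_{t\in S}\{\langle Et,x\rangle-R(t)\}$$

*is Lipschitz and belongs to $\mathcal G(X)$. The maximizer $t(x)$ is unique, and $\nabla h(x)=Et(x)$.*

*Proof* Existence and uniqueness of $t(x)$ and convexity of $h$ are clear. The set $E(S)$ is bounded, so $h$ is Lipschitz. For $v\in X$ and $\tau>0$,

$$\langle Et(x),v\rangle\le\frac{h(x+\tau v)-h(x)}{\tau}\le\langle Et(x+\tau v),v\rangle.$$

The point $t(x+\tau v)$ attains the maximum at $x$ up to an error $O(\tau)$. By compactness and uniqueness, it converges to $t(x)$ as $\tau\downarrow0$. □

We also need two classical results.

**Lemma 2.3** (Mazur, see [16]; John, see [17])

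(i) *Every infinite-dimensional Banach space contains a basic sequence whose partial sum projections have norm at most $2$.*

(ii) *In every normed space $E$ of finite dimension $m$, there is a random unit vector $e$, taking finitely many values, such that $\mathbb E\,\varphi(e)^2\le\|\varphi\|^2/m$ for all $\varphi\in E^*$.*

In (ii), $e$ is a contact point of the ellipsoid of maximal volume in the unit ball, chosen with the weights of John's decomposition divided by $m$.

## 3 Main results

We first describe the only way in which a bounded run can fail.

**Theorem 3.1** *Let $f\in\Gamma_0(X)$ and $g\in\mathcal G(X)$, and let $\{x_n\}$ be a bounded run.*

(i) *If $\liminf\Delta(x_n)=0$, then $\liminf\|x_n-Tx_n\|=0$, the run is minimizing, and all its weak cluster points solve* (P).

(ii) *If $\liminf\Delta(x_n)>0$, then $\{x_n\}$ converges in norm to a point at which $g$ is not Fréchet differentiable, and some sublevel set of $f$ is not boundedly compact.*

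*Proof* Write $y_n=Tx_n$, $d_n=y_n-x_n$ and $\Delta_n=\Delta(x_n)$.

(i) Take a subsequence along which $\Delta_n\to0$. By Lemma 2.1(ii), along this subsequence $y_n$ is bounded and $d_n\to0$. Hence $Jy_n-Jx_n\to0$. Since $F(x_n)$ is nonincreasing, Lemma 2.1(i) gives $\lim F(x_n)\le F(z)$ for every $z$. Weak lower semicontinuity of $F$ gives the last assertion.

(ii) Let $\Delta_n\ge\delta>0$ for large $n$. Since $F$ is bounded below on bounded sets, (2.3) gives $\sum\alpha_n\Delta_n<\infty$. By Lemma 2.1(ii), there is a constant $C$ such that, for large $n$,

$$\|d_n\|\le2\|x_n\|+\sqrt{\Delta_n}\le C\Delta_n.$$

Therefore $\alpha_n\to0$ and $\sum\|x_{n+1}-x_n\|<\infty$. Let $\bar x=\lim x_n$.

The sequence $Jx_n-\nabla g(x_n)$ is bounded. By fact 4, $\{y_n\}$ lies in a bounded part of a sublevel set of $f$. In particular, $z_n=x_n+(\alpha_n/\theta)d_n\to\bar x$. For large $n$ the step $\alpha_n/\theta$ was rejected, so Lemma 2.1(iii) yields

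$$\langle\nabla g(z_n)-\nabla g(x_n),d_n\rangle>(1-c)\delta.\tag{3.1}$$

Thus $\nabla g$ is not norm continuous at $\bar x$, and $g$ is not Fréchet differentiable there. Moreover, $\nabla g(z_n)-\nabla g(x_n)\rightharpoonup0$, so (3.1) shows that $\{d_n\}$ is not relatively compact. Hence neither is $\{y_n\}$. □

In Hilbert spaces, boundedness can be dispensed with by a quasi-Fejér estimate of the kind used in [5, 6].

**Corollary 3.1** *Let $X$ be a Hilbert space, $f\in\Gamma_0(X)$ and $g\in\mathcal G(X)$. Suppose that $g$ is Fréchet differentiable or that the sublevel sets of $f$ are boundedly compact. Then every run is minimizing, and it converges weakly to a solution of* (P) *if one exists.*

*Proof* Lemma 2.1(i) and (2.3) give

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n\big(F(x_n)-F(z)\big)+\frac2c\big(F(x_n)-F(x_{n+1})\big).$$

If no $z$ satisfies $F(z)\le\inf_nF(x_n)$, then the run is minimizing and (P) has no solution. Otherwise, for each such $z$, the sequence $\|x_n-z\|^2+\frac2cF(x_n)$ is nonincreasing, and $\|x_n-z\|$ converges. The run is then bounded, and case (i) of Theorem 3.1 applies. Its weak cluster points are solutions and its distance to each solution converges, so Opial's lemma gives weak convergence. □

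The next theorem shows that every point where Fréchet differentiability fails is a false limit for some $f$.

**Theorem 3.2** *Suppose that $g\in\mathcal G(X)$ is not Fréchet differentiable at $\bar x$. Then there are $f\in\Gamma_0(X)$ with bounded domain and a run that converges in norm to $\bar x$, although $\bar x$ does not solve* (P).

*Proof* *Step 1. Choice of the iterates.* Put

$$G(u)=g(\bar x+u)-g(\bar x)-\langle\nabla g(\bar x),u\rangle\ge0,\qquad\varepsilon=\limsup_{u\to0}\frac{G(u)}{\|u\|}\in(0,\infty).$$

Choose $u_n=r_ne_n$ with $\|e_n\|=1$, $r_n\downarrow0$ and $G(u_n)/r_n\to\varepsilon$. We may assume that $e_n\rightharpoonup e$. The functionals $p_n=\nabla G(u_n)$ tend weakly to zero. Since

$$G(u_n)\le\langle p_n,u_n\rangle\le G(2u_n)-G(u_n),$$

we have $0\le\langle p_n,e_n\rangle\to\varepsilon$.

Fix $\kappa\in(\theta,1)$ and a unit vector $w$. Let $\eta\in(0,\theta)$ be sufficiently small in terms of $\varepsilon,\kappa,\theta,c$. Below, the constants in $O(\cdot)$ depend only on $\varepsilon$ and $\theta$. Choose $\rho>0$ such that $\|Jx-Jy\|\le\eta$ whenever $x$ and $y$ lie within distance $2\rho$ of $\bar x$.

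After passing to a subsequence indexed by $n\ge0$, we have

$$
\begin{gathered}
|G(u_n)/r_n-\varepsilon|\le\eta,\qquad|\langle p_n,e_n\rangle-\varepsilon|\le\eta,\qquad r_0\le\eta\rho,\qquad\gamma_n:=r_{n+1}/r_n\le\eta2^{-n-1},\\
|\langle p_m,w\rangle|\le\eta2^{-m-1},\qquad|\langle p_m,e_n\rangle|\le\eta2^{-m-1}\quad(m\ne n).
\end{gathered}\tag{3.2}
$$

To obtain the last condition, select the terms successively and require also $|\langle p_m,e\rangle|<\eta2^{-m-1}$. Then $p_m\rightharpoonup0$ handles $n<m$, and $e_n\rightharpoonup e$ handles $n>m$.

Choose $\alpha_n\in\Theta$ with $\rho_n:=r_n/\alpha_n\in(\theta\rho,\rho]$. Then $\alpha_n\le\eta/\theta$. Set

$$d_n=\frac{u_{n+1}-u_n}{\alpha_n}=\rho_n(-e_n+\gamma_ne_{n+1}),\qquad v_n=u_n+d_n=\rho_n\big(-(1-\alpha_n)e_n+\gamma_ne_{n+1}\big).$$

We shall make $x_n=\bar x+u_n$ a run with $Tx_n=y_n:=\bar x+v_n$.

*Step 2. Definition of $f$.* Let $K$ be the closed convex hull of $u_0,\rho w,v_0,v_1,\dots$. It is bounded and contains $0$ and every $u_n$. Put

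$$\Lambda_M=-2\eta Jw-\kappa\sum_{m=0}^Mp_m.$$

By (3.2), there is a constant $C$ with $\langle p_m,u\rangle\le C2^{-m}$ at every generator $u$ of $K$, and hence on $K$. After the addition of a convergent sequence of constants, the functions $\Lambda_M$ therefore increase on $K$. Consequently

$$\phi(u)=\lim_{M\to\infty}\langle\Lambda_M,u\rangle\quad(u\in K),\qquad\phi(u)=+\infty\quad(u\notin K)$$

defines a function $\phi\in\Gamma_0(X)$ with $\phi(0)=0$. Define $f(\bar x+u)=\phi(u)-\langle\nabla g(\bar x),u\rangle$, so that

$$F(\bar x+u)=g(\bar x)+\phi(u)+G(u).$$

On the linear span of $w$ and the $e_n$, the limit of $\Lambda_M$ is finite and linear. Moreover,

$$-3\eta\le\langle\Lambda_M,w\rangle\le-\eta,\qquad\langle\Lambda_M,e_n\rangle=\begin{cases}-\kappa\varepsilon+O(\eta),&n\le M,\\O(\eta),&n>M.\end{cases}\tag{3.3}$$

Since $\phi(tw)\le-\eta t$ for $0\le t\le\rho$ and $G(tw)=o(t)$, the point $\bar x$ does not solve (P).

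*Step 3. The proximity step.* Fix $n$, let $M\ge n$, and put $\zeta=\Lambda_M+p_n+Jy_n-Jx_n$. By (3.2), (3.3) and the choice of $\rho$,

$$\langle\zeta,v_n\rangle=-\rho_n\big((1-\kappa)\varepsilon+O(\eta)\big).$$

At every other generator of $K$, the value of $\zeta$ is at least $-O(\eta)\rho$. Since $\rho_n>\theta\rho$ and $\eta$ is small, $v_n$ minimizes $\zeta$ on $K$. Letting $M\to\infty$ gives $Jx_n-Jy_n-p_n\in\partial\phi(v_n)$. By (2.1), $Tx_n=y_n$.

*Step 4. The line search.* For $0\le\alpha\le1$,

$$\phi(u_n+\alpha d_n)-\phi(u_n)=\alpha\rho_n\big(\kappa\varepsilon+O(\eta)\big).$$

It follows that

$$\alpha_n\Delta(x_n)=r_n\big((1-\kappa)\varepsilon+O(\eta)\big),\qquad F(x_n)-F(x_{n+1})=r_n\big((1-\kappa)\varepsilon+O(\eta)\big).$$

Since $c<1$, the step $\alpha_n$ passes (2.3) when $\eta$ is small. If $\alpha_n/\theta\le\alpha\le1$, then $G\ge0$ and $\kappa>\theta$ give

$$F(x_n+\alpha d_n)-F(x_n)\ge r_n\big((\kappa/\theta-1)\varepsilon+O(\eta)\big)>0.$$

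All larger steps are therefore rejected, and $\{x_n\}$ is a run. □

We now fix $f$ and construct $g$. For this we need an interpolation lemma.

**Lemma 3.1** *Let $x_n\in X$, $p_n\in X^*$, $0<b_n\le1$ and $h_n\in[\frac34b_n,b_n)$. Put $\ell_n(x)=b_n-\langle p_n,x-x_n\rangle$. Suppose that $p_n\rightharpoonup0$, $\ell_n(0)\to0$, and $\ell_m(x_n)\le b_n/2$ for $m\ne n$. Then there is a nonnegative Lipschitz function $h\in\mathcal G(X)$ such that*

$$h(x_n)=h_n,\qquad\nabla h(x_n)=-p_n,$$

*and $\nabla h(x)=0$ whenever $\ell_n(x)\le0$ for all $n$.*

*Proof* Let $S=\{t\in\ell^1:t\ge0,\ \sum t_n\le1\}$, with the weak\* topology of $c_0^*$, and define

$$h(x)=\max_{t\in S}\sum_n\big(t_n\ell_n(x)-(b_n-h_n)t_n^2\big).$$

The sequences $(\langle p_n,x\rangle)$ and $(\ell_n(0))$ belong to $c_0$, so Lemma 2.2 applies. The choice $t=0$ shows that $h\ge0$, and it is optimal when all $\ell_n(x)\le0$.

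Now take $x=x_n$ and let $t$ be the $n$th unit vector. The $n$th partial derivative of the objective is $2h_n-b_n\ge b_n/2$. The others are $\ell_m(x_n)\le b_n/2$. By concavity, $t$ is the maximizer. □

Part (ii) of the following theorem concerns prescribed steps, as in [4].

**Theorem 3.3** *Let $f\in\Gamma_0(X)$. In each of the following cases, there are $x_0\in\operatorname{dom}f$ and a Lipschitz function $h\in\mathcal G(X)$ for which the stated failure occurs with $g=\frac12\|\cdot\|^2+h$.*

(i) *If some sublevel set of $f$ is not boundedly compact, then the run from $x_0$ converges in norm to a point that does not solve* (P).

(ii) *If $\pi_f$ is not weakly sequentially continuous, and $\{\alpha_n\}\subset(0,1)$ is any given sequence with $\sum\alpha_n=\infty$, then* (1.2) *with $A=\nabla g$ converges weakly to a point that does not solve* (P).

*Proof* Put $\Phi=f+\frac12\|\cdot\|^2$ and $\hat x=\pi_f(0)$. After adding a constant to $f$, we have $\min\Phi=\Phi(\hat x)=0$. For $g$ of the stated form,

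$$F=\Phi+h,\qquad Tx=\pi_f(-\nabla h(x)).$$

*The common construction.* Suppose that $q_k\rightharpoonup0$ in $X^*$ and $\pi_f(q_k)\rightharpoonup\bar y$. Let $\lambda(x)=\langle w^*,x-\bar y\rangle$, where $w^*\in X^*$ and $\lambda(x_0)>0$.

At stage $n$ we choose $p_n\in X^*$, $b_n\in(0,1]$ and a step $\alpha_n$, and we set

$$y_n=\pi_f(p_n),\quad d_n=y_n-x_n,\quad s_n=\langle p_n,d_n\rangle,\quad x_{n+1}=x_n+\alpha_nd_n.$$

With $\ell_n$ as in Lemma 3.1, we require:

- (a) $\|p_n-q_k\|\le2^{-n}$ for some $k\ge n$, and $|\ell_n(0)|\le2^{-n}$;
- (b) $\ell_n(x_m)\le b_m/2$ and $\ell_m(y_n)\le0$ for all $m<n$;
- (c) $\ell_n(\bar y)<0$;
- (d) $b_n\le\alpha_ns_n$ and $\lambda(x_{n+1})>0$.

Assume that the earlier stages are complete. Consider the candidates

$$p_n=q_k-t_kw^*,\qquad t_k=\frac{|\langle q_k,\bar y-x_n\rangle|+1/k}{\lambda(x_n)}.$$

They satisfy $\langle p_n,\bar y-x_n\rangle\ge1/k$. As $k\to\infty$, we have $t_k\to0$. Thus the candidates tend weakly to zero and, by uniform continuity of $\pi_f$, the corresponding points $y_n$ tend weakly to $\bar y$. Recall that $\ell_m(\bar y)<0$ for $m<n$. Hence (a)–(c) hold for every sufficiently large $k$, provided that $b_n$ is then taken sufficiently small. We arrange (d) separately in the two cases.

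The first part of (d) says that $\ell_n(x_{n+1})\le0$. Together with (b), this gives

$$\ell_m(x_n)\le0\quad(n>m).\tag{3.4}$$

Lemma 3.1 then provides $h$ with $Tx_n=y_n$ for all $n$, for any choice of values $h_n\in[\frac34b_n,b_n)$.

*Proof of* (i). Some sublevel set of $f$ contains a sequence $v_k\rightharpoonup v$ with $\inf\|v_k-v\|>0$. We may assume that $J(v_k-v)\rightharpoonup\xi$. Put $q_k=L(J(v_k-v)-\xi)$ with $L>0$. Then $q_k\rightharpoonup0$ and $\langle q_k,v_k\rangle=L\|v_k-v\|^2+o(1)$. Taking $L$ large and passing to a subsequence, we obtain

$$\langle q_k,v_k\rangle-\Phi(v_k)\ge2,\qquad\pi_f(q_k)\rightharpoonup\bar y.\tag{3.5}$$

The domain of $f$ is not contained in a line. Moving a suitable point towards $\hat x$, we find $x_0\in\operatorname{dom}f$ outside the affine hull of $\{\hat x,\bar y\}$ with $\Phi(x_0)\le c/8$. Choose $w^*$ so that $\lambda(\hat x)=0$ and $\lambda(x_0)=1$.

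At stage $n$, put

$$\Delta_n=f(x_n)-f(y_n)-\langle Jx_n,d_n\rangle+s_n.$$

This number will equal $\Delta(x_n)$. By convexity of $\frac12\|\cdot\|^2$, it is at least $\Phi(x_n)-\Phi(y_n)+s_n$. Since $\Phi\ge0$ and $y_n$ maximizes $p_n-\Phi$,

$$\min\{\Delta_n,s_n\}\ge\langle p_n,v_k\rangle-\Phi(v_k)-\langle p_n,x_n\rangle.$$

By (3.5), we can take $k$ so large that also $\Delta_n\ge1$, $s_n\ge1$ and $\lambda(y_n)\ge-1$.

Define

$$\psi_n(\alpha)=\Phi(x_n+\alpha d_n)-\Phi(x_n)+c\alpha\Delta_n.$$

As $\alpha\downarrow0$, we have $\psi_n(\alpha)\le\alpha(s_n-(1-c)\Delta_n)+o(\alpha)$. Choose $\beta\in\Theta$ so small that $\psi_n(\beta)<b_n:=\beta s_n\le1$, that (a)–(c) hold, and that

$$b_0\le c/8\quad(n=0),\qquad b_n\le h_{n-1}-\psi_{n-1}(\alpha_{n-1})\quad(n\ge1).\tag{3.6}$$

Next choose $h_n\in[\frac34b_n,b_n)$ greater than $\psi_n(\beta)$ and outside the countable set $\psi_n(\Theta)$. Let $\alpha_n$ be the largest $\alpha\in\Theta$ with $\psi_n(\alpha)<h_n$. This makes the bound in (3.6) positive at the next stage. Since $\alpha_n\ge\beta$, we have $b_n\le\alpha_ns_n$.

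By (3.6), $\psi_m(\alpha_m)\le h_m-h_{m+1}$ for $m<n$. Hence $\sum_{m\le n}\psi_m(\alpha_m)\le h_0$, and so

$$c\sum_{m\le n}\alpha_m\le\Phi(x_0)+h_0\le c/4.$$

Thus $x_{n+1}$ is a convex combination of $x_0,y_0,\dots,y_n$ in which $x_0$ has weight at least $3/4$. It follows that $\lambda(x_{n+1})\ge1/2$, which completes (d).

Let $h$ be given by Lemma 3.1. The test (2.3) at $x_n$ reads

$$\psi_n(\alpha)+h(x_n+\alpha d_n)\le h_n.$$

It holds for $\alpha_n$ by (3.6). It fails for every larger $\alpha\in\Theta$, because then $\psi_n(\alpha)>h_n$ and $h\ge0$. Hence $\{x_n\}$ is a run.

Since $\sum\alpha_n<\infty$ and $\{y_n\}$ is bounded, $x_n$ converges in norm to a point $\bar x$ with $\lambda(\bar x)\ge1/2$. By (3.4), $\nabla h(\bar x)=0$. Therefore $T\bar x=\hat x\ne\bar x$.

*Proof of* (ii). Moving a continuous linear term between $f$ and $g$ changes neither $F$ nor $T$. We may therefore assume that $q_k\rightharpoonup0$ and $\pi_f(q_k)\rightharpoonup\bar y\ne\hat x$. Take $x_0=\hat x$ and $w^*=J(\hat x-\bar y)$.

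At stage $n$, inequality (2.2) gives

$$s_n\ge\langle Jy_n-J\hat x,y_n-\hat x\rangle+\langle p_n,\hat x-x_n\rangle.$$

As $k\to\infty$, the first term stays away from zero by fact 2, and the second tends to zero. Also $\lambda(x_{n+1})\to(1-\alpha_n)\lambda(x_n)>0$. Thus (d) holds for large $k$ and small $b_n$.

By (a), $y_n\rightharpoonup\bar y$. Since $\sum\alpha_n=\infty$, also $x_n\rightharpoonup\bar y$. By (c), $\nabla h(\bar y)=0$, so $T\bar y=\hat x\ne\bar y$. □

Part (ii) applies to the indicator function of the unit ball of $\ell^2$, because $\pi_f(e_0+e_k)\rightharpoonup e_0/\sqrt2\ne\pi_f(e_0)$ for the standard basis.

By lower semicontinuity, a run that converges to a nonsolution is not minimizing. Theorems 3.1, 3.2 and 3.3(i) therefore combine into the following characterization.

**Theorem 3.4** *Let $X$ be uniformly convex and uniformly smooth, and fix $c,\theta\in(0,1)$.*

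(i) *Let $f\in\Gamma_0(X)$. All bounded runs are minimizing for every $g\in\mathcal G(X)$ if and only if the sublevel sets of $f$ are boundedly compact.*

(ii) *Let $g\in\mathcal G(X)$. All bounded runs are minimizing for every $f\in\Gamma_0(X)$ if and only if $g$ is Fréchet differentiable.*

We turn to arbitrary methods. A *first-order method* is a rule that, applied to $g\in\mathcal G(X)$, produces query points $x_0,x_1,\ldots\in X$, where $x_n$ is an arbitrary function of the answers $(g(x_m),\nabla g(x_m))$ for $m<n$. Trial points of a line search count as queries. There is no restriction on memory or computation, and the queries need not lie in the span of earlier data.

**Theorem 3.5** *Let $X$ be any infinite-dimensional reflexive Banach space, let $Y$ be an infinite-dimensional closed subspace of $X^*$, and let $\delta>0$. There is a random function $h\in\mathcal G(X)$ with the following properties.*

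(i) *Every realization is 1-Lipschitz, satisfies $\nabla h(X)\subset Y$, and attains its minimum value $0$ at a point $z$ with $\|z\|\le\delta$.*

(ii) *For every first-order method, almost surely its queries on $h$ satisfy*

$$\|\nabla h(x_n)\|\ge\tfrac13\quad\text{for all }n\ge0.$$

*Proof* *Step 1. The function.* Take a basic sequence in $Y$ as in Lemma 2.3(i). Divide it into consecutive blocks spanning subspaces $E_k$ of dimension $32^k$, $k\ge1$. Choose independent random unit vectors $e_k^*\in E_k$ as in Lemma 2.3(ii). Then

$$\mathbb E\langle e_k^*,x\rangle^2\le32^{-k}\|x\|^2,\quad x\in X.\tag{3.7}$$

Every realization $(e_k^*)$ is a basis of its closed span $Z$, and its partial sum projections $P_m$ have norm at most $2$. For $p=\sum p_ke_k^*\in Z$, we thus have $|p_k|\le4\|p\|$. The norm

$$N(p)=\sup_m\|P_mp\|+\sum_{k\ge1}2^{-k-2}|p_k|$$

satisfies $\|p\|\le N(p)\le3\|p\|$. Put $a_k=\delta4^{-k-1}$ and define

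$$h(x)=\max_{p\in Z,\ N(p)\le1}Q_x(p),\qquad Q_x(p)=\langle p,x\rangle+\sum_{k\ge1}a_k\Big(p_k-\frac{p_k^2}2\Big).\tag{3.8}$$

The constraint set is weakly compact, and $Q_x$ is continuous and strictly concave. By Lemma 2.2, $h\in\mathcal G(X)$ and $\nabla h(x)$ is the maximizer. In particular, $h$ is 1-Lipschitz and $h\ge0$.

The functional $p\mapsto-\sum a_kp_k$ has norm at most $\delta$ on $Z$. By the Hahn–Banach theorem and reflexivity, it is represented by some $z\in X$ with $\|z\|\le\delta$. Then $Q_z\le0$, so $h(z)=0$. This proves (i).

*Step 2. Local dependence on finitely many directions.* Define $h^{(M)}$ by restricting the maximum in (3.8) to the span of $e_1^*,\dots,e_M^*$. This function belongs to $\mathcal G(X)$ and depends only on those $M$ vectors. Call $x\in X$ *ordinary* if $|\langle e_k^*,x\rangle|\le a_k/2$ for all large $k$. We claim that at every ordinary point

$$\|\nabla h(x)\|\ge\tfrac13,\qquad\big(h^{(M)}(x),\nabla h^{(M)}(x)\big)=\big(h(x),\nabla h(x)\big)\quad\text{for all large }M.\tag{3.9}$$

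Put $\xi_k=\langle e_k^*,x\rangle+a_k$. Then $Q_x(p)=\sum(\xi_kp_k-a_kp_k^2/2)$, and $a_k/2\le\xi_k\le3a_k/2$ for large $k$. Let $p=\nabla h(x)$. Since $N(0)<1$, there is a Lagrange multiplier $\mu\ge0$ such that $p$ maximizes $Q_x-\mu N$ on $Z$ and $\mu(1-N(p))=0$.

If $\mu=0$, then $p_k=\xi_k/a_k\ge1/2$ for large $k$, which contradicts the convergence of $\sum p_ke_k^*$. Hence $\mu>0$, so $N(p)=1$ and $\|p\|\ge1/3$.

For large $M$, we have $|\xi_k|\le\mu2^{-k-2}$ for all $k>M$. Moreover,

$$Q_x(P_Mp)\ge Q_x(p)-\sum_{k>M}|\xi_kp_k|,\qquad N(P_Mp)\le N(p)-\sum_{k>M}2^{-k-2}|p_k|.$$

Thus $P_Mp$ also maximizes the strictly concave function $Q_x-\mu N$. Hence $p=P_Mp$, and (3.9) follows.

*Step 3. Every query is ordinary.* Fix a method. Each $e_k^*$ takes finitely many values, so there are only countably many possible functions $h^{(M)}$ as $M$ and the realization vary. Let $D$ be the set of all points that the method queries on any of these functions. This set is countable and nonrandom.

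For each $x\in D$, (3.7) and Chebyshev's inequality give

$$\sum_k\mathbb P\big(|\langle e_k^*,x\rangle|>a_k/2\big)\le\sum_k\frac{4\|x\|^2}{32^ka_k^2}<\infty.$$

By the Borel–Cantelli lemma, almost surely every point of $D$ is ordinary. Fix such a realization.

We show by induction on $n$ that, for all sufficiently large $M$, the method makes the same queries $x_0,\dots,x_n$ on $h$ and on $h^{(M)}$. This is clear for $n=0$. If it holds for $n$, then $x_0,\dots,x_n\in D$. By (3.9), the answers at these points agree for all large $M$, and hence so does the next query.

Thus every query on $h$ lies in $D$, and (3.9) proves (ii). □

**Remark 3.1** The distribution of $h$ does not depend on the method. For a randomized method whose queries are jointly measurable in the seed and the realization, Fubini's theorem therefore gives a fixed $h$ on which the bound in (ii) holds with probability one.

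## 4 Application

We first return to the variational inequality (1.1), with $f$ the indicator function of a set $K$.

**Proposition 4.1** *Let $K\subset X$ be nonempty, bounded, closed and convex. Suppose that there are $\gamma>0$ and an infinite-dimensional closed subspace $Y\subset X^*$ such that*

$$\sup_{y\in K}\langle p,y\rangle\ge\gamma\|p\|,\quad\forall p\in Y.\tag{4.1}$$

*Then for every first-order method there is a bounded, monotone, norm-to-weak continuous operator $A=\nabla h$ for which* (1.1) *has a solution, but the queries satisfy*

$$\inf_n\,\sup_{y\in K}\langle Ax_n,x_n-y\rangle\ge\gamma/6,\qquad\inf_n\|x_n-\pi_f(Jx_n-Ax_n)\|>0.$$

*Proof* Apply Theorem 3.5 with $\delta=\gamma/2$. A minimizer of $h$ on the weakly compact set $K$ solves (1.1). Since $\langle Ax_n,x_n-z\rangle\ge0$,

$$\sup_{y\in K}\langle Ax_n,x_n-y\rangle\ge\langle Ax_n,z\rangle+\gamma\|Ax_n\|\ge\frac\gamma2\|Ax_n\|\ge\frac\gamma6.$$

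By (2.1), the left-hand side is at most $\|x_n-Tx_n\|+\operatorname{diam}(K)\|Jx_n-JTx_n\|$. Since $Tx_n\in K$ and $J$ is uniformly continuous on bounded sets, the second assertion follows. □

Condition (4.1) holds for the unit ball of an infinite-dimensional space. By Khintchine's inequality, it also holds for the box $\{x\in L^2(0,1):|x|\le1\}$, with $Y$ spanned by the Rademacher functions. For gradients of Fréchet differentiable convex functions, in contrast, Theorem 3.1 makes the residual tend to zero along a subsequence on every bounded $K$.

Next we consider descent methods. The strong descent condition of Absil, Mahony and Andrews [18] requires that, for a fixed $\sigma>0$,

$$g(z_n)-g(z_{n+1})\ge\sigma\|\nabla g(z_n)\|\,\|z_{n+1}-z_n\|.\tag{4.2}$$

It holds whenever the directions satisfy a uniform angle condition and the steps satisfy the Armijo inequality. This includes the Wolfe and Goldstein rules.

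**Proposition 4.2** *Let $X$ be any infinite-dimensional reflexive Banach space and let $0<\sigma\le1$. For every first-order method there is a Lipschitz function $g\in\mathcal G(X)$, with a minimizer, that has the following property. Every sequence $z_0=0,z_1,\dots$ of query points satisfying* (4.2) *obeys*

$$g(z_n)\ge\min g+\sigma/100\quad\text{for all }n.$$

*Proof* Choose unit vectors $w\in X$ and $w^*\in X^*$ with $\langle w^*,w\rangle=1$. Apply Theorem 3.5 with $Y=\{p:\langle p,w\rangle=0\}$ and $\delta=\sigma/24$. As in the nonsmooth examples [7, 8], we add a gentle slope:

$$g(x)=h(x)+\frac\sigma8\sqrt{1+(\langle w^*,x\rangle-1)^2}.$$

Since $h$ is constant in the direction $w$, the minimum of $g$ is attained and equals $\sigma/8$.

The added term is fixed and $\sigma/8$-Lipschitz. A method applied to $g$ can therefore be regarded as a method applied to $h$. For a suitable realization, $\|\nabla g\|\ge\frac13-\frac18=\frac5{24}$ at all queries. Then (4.2) gives

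$$h(z_n)-h(z_{n+1})\ge\frac\sigma{12}\|z_{n+1}-z_n\|.$$

Since $h\ge0$ and $h(0)\le\delta$, we obtain $\|z_n\|\le1/2$. Hence $g(z_n)\ge\frac\sigma8\sqrt{5/4}>\frac\sigma8+\frac\sigma{100}$. □

For the gradient method in a Hilbert space, one explicit function defeats all Armijo-type rules from a generic starting point.

**Proposition 4.3** *Let $H=L^2(\Omega)$, where $\Omega=(0,1)\times(1,2)$ has coordinates $(t,s)$, and let*

$$g(x)=\max\Big\{\int_\Omega\Big(px-\frac t2p^2\Big):p\in H,\ \int_\Omega sp^2\le1\Big\}.$$

*Then $g\in\mathcal G(H)$, and $0$ is its only minimizer. There is a dense $G_\delta$ set $U\subset H$, containing the constant function $1$, with the following property. If $x_0\in U$, $c>0$, $\lambda_n\ge0$ and*

$$x_{n+1}=x_n-\lambda_n\nabla g(x_n),\qquad g(x_{n+1})\le g(x_n)-c\lambda_n\|\nabla g(x_n)\|^2,$$

*then $\{x_n\}$ converges in norm to a nonzero point.*

*Proof* Lemma 2.2 gives $g\in\mathcal G(H)$ and $\|\nabla g\|\le1$. Taking $p$ to be a small positive multiple of $x$ shows that $g(x)>0=g(0)$ for $x\ne0$. The multiplier rule gives

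$$p=\nabla g(x)=\frac{x}{t+\mu s},\qquad\mu\ge0,\qquad\mu\Big(1-\int_\Omega sp^2\Big)=0.$$

Let $U$ consist of those $x$ for which $x/t\notin L^2((0,1)\times I)$ for every nonempty open interval $I\subset(1,2)$. Its complement is the union of the sets $\{x:\int_{(0,1)\times I}x^2/t^2\le m\}$ over rational intervals $I$ and integers $m\ge1$. Each of these sets is closed by Fatou's lemma. It has empty interior because adding a nonzero constant takes any of its points out of it. Thus $U$ is a dense $G_\delta$ set.

For $x\in U$ we must have $\mu>0$, and hence $\|\nabla g(x)\|^2\ge1/2$. A gradient step multiplies $x$ by $1-\lambda/(t+\mu s)$. This factor is continuous on $\overline\Omega$ and has at most one zero on the edge $t=0$. Every $I$ therefore contains a subinterval $I'$ such that the factor is bounded away from zero near $\{0\}\times I'$. Hence the new point also lies in $U$.

The Armijo inequality now gives $\sum\lambda_n<\infty$, so $x_n$ converges in norm. Almost everywhere, its limit equals

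$$x_0(t,s)\prod_{n\ge0}\Big(1-\frac{\lambda_n}{t+\mu_ns}\Big).$$

Since $\sum\lambda_n/t<\infty$ for $t>0$, the product is nonzero outside countably many lines. The limit is therefore nonzero. □

## 5 Concluding remark

For bounded runs of (1.2) with Armijo backtracking in a uniformly convex and uniformly smooth space, the compactness assumption of [4], weakened to sublevel sets, is exactly what is needed to treat all Gâteaux differentiable convex functions. Fréchet differentiability of $g$ is exactly what is needed to treat all $f$, and uniform continuity of $\nabla g$ plays no role. These positive results concern gradients and do not cover general monotone operators.

Theorem 3.5 and its applications rule out small residuals and successful strong descent. They do not rule out minimization itself, since subgradient methods with prescribed vanishing steps still approach the optimal value of a Lipschitz convex function. We have not determined all the noncompact sets $K$ for which the conclusion of Proposition 4.1 holds.
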